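# Minimax rates for regression level sets when the variance vanishes on the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate, in volume of the symmetric difference, for estimating a regression level set $\{r\ge t\}$ when the conditional variance is at most $v(|r-t|)$. We assume dimension $d\ge2$, Hölder smoothness $\beta>1$, a gradient bounded away from zero near the boundary, a design density bounded above and below, and two growth conditions on $v$. For $v(u)=u^a$ near zero, the rate has five regimes, and every plug-in estimator built on a linear smoother is suboptimal when $1\le a<2\beta$. Defining the level through a fixed probability adds a term of order $n^{-1/2}$ to the minimax rate.

## 1 Introduction

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, with design density $f$, regression function $r(x)=\mathbb E[Y|X=x]$ and conditional variance $q(x)=\mathrm{Var}(Y|X=x)$. The level set $\mathcal L(t)=\{r\ge t\}$ collects the covariate values at which the mean response reaches a threshold. It is to be estimated from $n$ independent copies of $(X,Y)$. Errors are measured by $d_\lambda(G,G')=\lambda(G\triangle G')$, where $\lambda$ is the Lebesgue measure.

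Minimax rates for this problem were studied by Cavalier (1997) and Willett and Nowak (2007). For a function of smoothness $\beta$ that crosses the level with nonzero gradient, the benchmark rate is $n^{-\beta/(2\beta+d)}$; see Rigollet and Vert (2009) for densities. Building on Cadre (2006) and Laloë and Servien (2013), Dau, Laloë and Servien (2020) identified the limit of the error of the kernel plug-in estimator $\mathcal L_n(t)$. For $r,f,q$ of class $C^2$ and suitable bandwidths $h$,

$$\sqrt{nh^d}\;\mathbb E\,d_\lambda(\mathcal L_n(t),\mathcal L(t))\longrightarrow\sqrt{\frac{2\int K^2}{\pi}}\int_{r^{-1}\{t\}}\frac{\sqrt{q/f}}{\|\nabla r\|}\,d\mathcal H,\tag{1}$$

where $K$ is the kernel and $\mathcal H$ the surface measure. They assume that $q$ is positive near the boundary, and remark that convergence should be faster when $q\equiv0$.

The limit (1) involves $q$ only on the boundary, so it also vanishes in models that are far from noiseless. For instance, suppose that the deviation from the threshold is observed with a relative error: $Y-t=(r(X)-t)\xi$, where $\xi$ has conditional mean one and bounded conditional variance. The limit is then zero, although $Y-t$ may have the wrong sign most of the time.

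Our objective is to determine how far the rate can be improved in such cases. In the setting of Section 2, with $r$ and $q$ bounded in $C^2$, the answer is as follows.

| Variance | Minimax rate |
|---|---|
| no further restriction | $n^{-2/(d+4)}$ |
| the limit (1) is zero | $n^{-2/(d+1)}$ |
| $q\equiv0$ | $n^{-2/d}$ |

In the middle case, no linear smoother gives a plug-in rate better than $n^{-2/(d+2)}$ for $d\ge3$, or $(n\log n)^{-1/2}$ for $d=2$. These are special cases of general formulas under the constraint $q\le v(|r-t|)$.

Three earlier works on small variances are closest to ours. DeVore et al. (2025) give minimax rates for a regression function uniformly in a constant noise level. Patschkowski and Rohde (2016) exploit the small variance of density estimators near the boundary of the support. Baby et al. (2023) obtain fast rates by iterated weighted least squares in a linear model with multiplicative noise. To our knowledge, minimax rates for regression level sets were not known when the noise vanishes on the unknown boundary but not elsewhere.

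The model is described in Section 2. Section 3 contains the results, first for a known level and then for an unknown one. Section 4 contains the proofs.

## 2 Definitions, notations and assumptions

Fix $d\ge2$, $\beta>1$ and $M,D\ge1$. Put $\ell=\lceil\beta\rceil-1$, $\mathcal X=[-2,2]^d$ and $\Lambda=[-1,1]^d$. For a function $g$ on $\mathbb R^d$, let $\|g\|_\beta$ be the smallest number that bounds the operator norms of its derivatives of orders $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder constant of the last one. We write $g=r-t$.

- Assumptions on $(X,Y)$:

  **A0** $X$ takes values in $\mathcal X$, where its density satisfies $1/M\le f\le M$.

  **A1** $g$ extends to $\mathbb R^d$ with $\|g\|_\beta\le M$ and $\{g\ge-1/M\}\subset\Lambda$.

  **A2** $\|\nabla g\|\ge1/M$ on $\{|g|\le1/M\}$.

  **A3** $q(x)\le v(|g(x)|)$ for all $x\in\mathcal X$.

- Assumptions on the variance profile:

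  **B1** $v:[0,\infty)\to[0,D]$ is continuous and nondecreasing, and $v(2u)\le Dv(u)$ for all $u$.

  **B2** $v(su)\le Ds^2\,(v(u)+u^2)$ for all $u\ge0$ and $s\ge1$.

Let $\mathcal P(t,v)$ be the set of laws satisfying A0–A3. No moment of $Y$ beyond the second is assumed. For suitable $D$, conditions B1 and B2 hold for constants, including zero, for the powers

$$v_a(u)=\min(u,1)^a,\qquad a\ge0,$$

and for finite positive combinations of these.

For $\delta,h>0$, define

$$W_\delta(u)=\frac{\delta^2}{\delta^2+v(|u|+\delta)},$$

$$I_n(h)=nh^{d-1}\int_0^hW_{h^\beta}(u)\,du,\qquad \bar I_n(h)=n\int_0^hW_{h^\beta}(u)\,u^{d-1}du .$$

Let $h_*$ and $\bar h$ be the smallest solutions of $I_n(h)=1$ and $\bar I_n(h)=1$, and set

$$\varepsilon_n(v)=h_*^\beta,\qquad\bar\varepsilon_n(v)=\bar h^\beta .$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,\beta,M,D)$, and $n$ exceeds a threshold depending on the same quantities. The symbol $\asymp$ denotes equality up to such constants. For $h\le1$ we have $cnh^{2\beta+d}\le\bar I_n(h)\le I_n(h)\le nh^d$. Both solutions therefore exist, and

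$$n^{-1/d}\le h_*\le\bar h\le Cn^{-1/(2\beta+d)}.\tag{2}$$

Estimators may be randomized. We assume throughout that $M$ exceeds a constant $M_0(d,\beta)$, so that the class contains the examples used in the lower bounds.

## 3 Theoretical results

### 3.1 Known $t$

**Theorem 1.** *For every $t$ and every $v$ satisfying B1 and B2,*

$$c\,\varepsilon_n(v)\le\inf_{\hat{\mathcal L}}\sup_{\mathcal P(t,v)}\mathbb E\,d_\lambda(\hat{\mathcal L},\mathcal L(t))\le C\,\varepsilon_n(v).$$

*The lower bound already holds over laws with uniform design, $r\in C^\infty$ and $q=v(|r-t|)$. If $v$ is Lipschitz, these laws can be chosen with $|Y-t|$ bounded in terms of $D$ and the Lipschitz constant.*

The constants depend on $v$ only through $D$, so $v$ may vary with $n$.

**Corollary 2.** *For fixed $a\ge0$, the minimax risk over $\mathcal P(t,v_a)$ has the following order, with constants that may also depend on $a$:*

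$$\varepsilon_n(v_a)\asymp\begin{cases}n^{-\beta/(2\beta+d-a)},&0\le a<1,\\ (n\log n)^{-\beta/(2\beta+d-1)},&a=1,\\ n^{-\beta/((3-a)\beta+d-1)},&1<a\le2,\\ n^{-\beta/(2\beta/a+d-1)},&2\le a\le2\beta,\\ n^{-\beta/d},&a\ge2\beta.\end{cases}$$

*The order is unchanged if $|Y-t|$ is required to be bounded by a large enough constant. Moreover, one estimator, which does not use $a$, has risk at most $C\varepsilon_n(v_a)$ over $\mathcal P(t,v_a)$ for all $a\ge0$ simultaneously.*

A *linear plug-in estimator* is a set of the form

$$\Big\{x:\ w_0(x)+\sum_{i=1}^nw_i(x)Y_i\ge t\Big\},$$

where the weights are arbitrary measurable functions of $x,X_1,\dots,X_n$. They may be chosen with knowledge of $t$ and $v$. This covers kernel, local polynomial and nearest neighbor estimators whose tuning does not use the responses.

**Theorem 3.** *Under B1 and B2, every linear plug-in estimator satisfies*

$$\sup_{\mathcal P(t,v)}\mathbb E\,d_\lambda(\hat{\mathcal L},\mathcal L(t))\ge c\,\bar\varepsilon_n(v).$$

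*This already holds over laws with uniform design, $r\in C^\infty$, $q=v(|r-t|)$ and $|Y-t|\le C$. For fixed $1\le a<2\beta$, with constants depending also on $a$,*

$$\bar\varepsilon_n(v_a)\asymp\begin{cases}n^{-\beta/(2\beta+d-a)},&a<d,\\(n\log n)^{-1/2},&a=d,\\ n^{-a/(2d)},&a>d.\end{cases}$$

*The ratio $\bar\varepsilon_n(v_a)/\varepsilon_n(v_a)$ grows as a power of $\log n$ if $a=1$, and polynomially in $n$ if $1<a<2\beta$.*

### 3.2 Unknown $t$

Fix $p\in(0,1)$. Let $\mathcal P_p(v)$ be the set of laws that belong to $\mathcal P(t,v)$ for a level $t$ with $\mathbb P(r(X)\ge t)=p$. This level is unique by Lemma 6(ii). Here $M_0$ and the other constants may also depend on $p$.

**Theorem 4.** *Under B1 and B2,*

$$\inf_{\hat{\mathcal L}}\sup_{\mathcal P_p(v)}\mathbb E\,d_\lambda(\hat{\mathcal L},\mathcal L(t))\asymp\varepsilon_n(v)+n^{-1/2}.$$

### 3.3 Discussion of the results

We first justify the table in the introduction. Take $\beta=2$ and a large enough bound on the $C^2$ norm of $q$. The first and last lines follow from Theorem 1 with constant profiles.

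If the limit (1) is zero, then $q=0$ on $r^{-1}\{t\}$. Since $q\ge0$, its gradient vanishes there too. Taylor's formula and Lemma 6(iii) then give $q\le Cv_2(|g|)$. By Lemma 5(iii), multiplying a profile by a constant does not change the order of $\varepsilon_n$. Conversely, for $v=v_2$ the laws in Theorems 1 and 3 have $q=(r-t)^2$, which is bounded in $C^2$. This proves the middle line and the statement about linear smoothers.

Some further comments are in order.

- The two rates differ because $u^{d-1}$ replaces $h^{d-1}$ in $\bar I_n$. The precise observations lie in thin layers along the boundary. A linear smoother at $x$ does not know the orientation of these layers, and can only use the distance to $x$.
- For $a=2$ the rate is $n^{-\beta/(\beta+d-1)}$. This is the classical rate for a smooth boundary when set membership is observed exactly (Korostelev and Tsybakov, 1993).
- For $v\equiv\sigma^2$ the rate is $n^{-\beta/d}+(\sigma^2/n)^{\beta/(2\beta+d)}$, as found by DeVore et al. (2025) for the whole function.
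- In Dau, Laloë and Servien (2020), an unknown level leaves the rate unchanged. Theorem 4 shows that this persists exactly when $\varepsilon_n(v)$ is at least of order $n^{-1/2}$. For $\beta=a=d=2$, the rate falls from $n^{-2/3}$ to $n^{-1/2}$.

We obtain rates and not exact constants, and our estimators use $\beta$ and $M$. The conditional laws in the lower bound of Theorem 1 are two-valued and asymmetric. We make no claim about the minimax rate when the noise is known to be Gaussian.

## 4 Proofs

### 4.1 Proof of Theorem 1

Subtracting $t$ from the responses, we take $t=0$ in Sections 4.1–4.3 and write $\mathcal L=\mathcal L(0)$.

*Sketch of the proof.* Moving a patch of the boundary of diameter $h$ by a distance $h^\beta$ carries information of order $I_n(h)$. This gives the lower bound. For the upper bound, we would like to fit a local polynomial with weights $W_\delta(g(X_i))$, which depend on the unknown boundary. We therefore halve the bandwidth repeatedly and take the weights from the previous fit. Each fit only has to be accurate on one hypersurface through the point of interest. Together with a crude bound on its gradient, this determines the next weights up to constants.

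*Proof of Theorem 1.* The lower bound is Proposition 8. The upper bound follows from Proposition 12, since the loss is at most $2^d$ and $n^{-2\beta}\le\varepsilon_n(v)/n$ by (2). $\square$

**Lemma 5.** *There is $\theta=\theta(D)\in(0,1]$ such that the following hold.*

*(i) If $|u'|+\delta\le L(|u|+\delta)$, then $W_\delta(u)\le C_LW_\delta(u')$.*

*(ii) For $s\ge1$, $W_\delta(u)\le CW_{s\delta}(s^\theta u)\le CW_{s\delta}(u)$.*

*(iii) For $s\ge1$, $I_n(sh)\ge cs^{d-1}I_n(h)$ and $\bar I_n(sh)\ge cs^{\theta d}\bar I_n(h)$.*

*Proof.* Put $\theta=2/\max(2,\log_2D)$. By B1, $v(su)\le Ds^{2/\theta}v(u)$ for $s\ge1$, which gives (i). Using B2 as well, for $u\ge0$,

$$v(s^\theta u+s\delta)\le D\max\{v(s^\theta u),v(s\delta)\}\le D^2s^2\big(v(u+\delta)+\delta^2\big).$$

This gives (ii), because $W_{s\delta}$ is nonincreasing in $|u|$. The first part of (iii) follows at once. For the second, restrict the integral defining $\bar I_n(sh)$ to $[0,s^\theta h]$, substitute $u=s^\theta u'$, and use $W_{(sh)^\beta}(s^\theta u')\ge cW_{h^\beta}(u')$. $\square$

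**Lemma 6.** *Assume A1 and A2.*

*(i) For every nonincreasing $\varphi\ge0$, every $x$ and every $R\le1$,*

$$\int_{B(x,R)}\varphi(|g|)\le CR^{d-1}\int_0^\infty\varphi,\qquad\int_\Lambda\varphi(|g|)\le C\int_0^\infty\varphi .$$

*(ii) If $g$ has a zero and $u\le1$, then $\{0<g<u\}\cap\mathcal X$ and $\{-u<g<0\}\cap\mathcal X$ have volume at least $cu$.*

*(iii) If $|g(x)|\le c$, then $g$ has a zero within distance $2M|g(x)|$ of $x$.*

*Proof.* Choose a constant $R_0\le1$ such that $\nabla g$ varies by at most $1/(2M)$ on every ball of radius $R_0$. If such a ball contains a point $z$ with $|g(z)|\le1/M$, then the derivative of $g$ in the direction of $\nabla g(z)$ lies in $[1/(2M),M]$ on the whole ball. This proves (iii).

Integrating along this direction gives

$$\lambda\big(B(x,R)\cap\{|g|\le u\}\big)\le CuR^{d-1}$$

for $R\le R_0$ and $u\le1/M$. The bound is trivial for $u>1/M$ and extends to larger balls by covering. Integrating over the level sets of $\varphi$ gives (i).

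For (ii), take $g(z)=0$. On each segment of length $R_0$ parallel to $\nabla g(z)$ and centered within $R_0/(8M^2)$ of $z$, the range of $g$ contains $[-R_0/(8M),R_0/(8M)]$. Since the slope is at most $M$, Fubini's theorem concludes the proof. $\square$

The affinity of two laws is $\int\sqrt{d\mu_0\,d\mu_1}$. It is multiplicative over products. By Le Cam's inequality, the two error probabilities of any test add up to at least half its square (Tsybakov, 2009, Lemma 2.3). The next construction is due to Nishiyama (2020); we include a short proof.

**Lemma 7.** *Let $m_0<m_1$ and $\sigma_0,\sigma_1\ge0$. There are laws on a common two-point set, with means $m_i$ and variances $\sigma_i^2$, whose affinity is at least*

$$1-\frac{(m_1-m_0)^2}{(m_1-m_0)^2+(\sigma_0+\sigma_1)^2}.$$

*The two points are bounded in terms of $|m_i|$, $\sigma_i$ and $|\sigma_1^2-\sigma_0^2|/(m_1-m_0)$.*

*Proof.* The quadratic with leading coefficient $-1$ and values $\sigma_i^2$ at $m_i$ has roots $y_-\le m_0<m_1\le y_+$. The law on $\{y_-,y_+\}$ with mean $m_i$ has variance $(m_i-y_-)(y_+-m_i)=\sigma_i^2$. Write its mass at $y_+$ as $\sin^2\alpha_i$, with $\alpha_i\in[0,\pi/2]$, and put $R=(y_+-y_-)\sin(\alpha_0+\alpha_1)$. Then

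$$m_1-m_0=R\sin(\alpha_1-\alpha_0),\qquad\sigma_0+\sigma_1=R\cos(\alpha_1-\alpha_0).$$

The affinity equals $\cos(\alpha_1-\alpha_0)\ge1-\sin^2(\alpha_1-\alpha_0)$, which is the stated bound. The last claim follows from

$$y_-+y_+=m_0+m_1+\frac{\sigma_1^2-\sigma_0^2}{m_1-m_0},\qquad(m_0-y_-)(y_+-m_0)=\sigma_0^2.\qquad\square$$

All our lower bounds use the following functions. Let $\rho=1/8$. Fix a smooth radial function $g_0\ge-1/2$, nonincreasing in $\|x\|$, equal to $\rho^2-\|x\|^2$ on $B(0,2\rho)$ and constant outside $B(0,3\rho)$. Fix a smooth radial $\psi$ with values in $[0,1]$, equal to one on $B(0,1/2)$ and supported in $B(0,1)$. If the balls $B(x_k,h)$ are disjoint, $\omega_k=\pm1$ and $\|Z\|\le3\rho$, then

$$g_0(\cdot-Z)+h^\beta\sum_k\omega_k\,\psi\Big(\frac{\cdot-x_k}{h}\Big)\tag{3}$$

satisfies A1 and A2 for $M\ge M_0$ and small $h$. Indeed, the perturbation has bounded norm $\|\cdot\|_\beta$ and tends to zero in $C^1$.

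**Proposition 8.** *The lower bound of Theorem 1 holds, with its two refinements, for any prescribed design density satisfying A0.*

*Proof.* We use Assouad's method. Let $h=h_*$ and $\varepsilon=h^\beta$. Choose $m\asymp h^{1-d}$ points $x_k$ on the sphere $\|x\|=\rho$ such that the $2m$ balls $B(\pm x_k,h)$ are disjoint. For $\omega\in\{-1,1\}^m$, put

$$g_\omega(x)=g_0(x)+\varepsilon\sum_{k=1}^m\omega_k\Big[\psi\Big(\frac{x-x_k}h\Big)-\psi\Big(\frac{x+x_k}h\Big)\Big].\tag{4}$$

At a given $x$, the possible means are $g_0(x)\pm b(x)$, with $0\le b(x)\le\varepsilon$. If $b(x)>0$, take the conditional laws of Lemma 7 with variances $v(|g_0(x)\pm b(x)|)$. If $b(x)=0$, let $Y=g_0(x)\pm\sqrt{v(|g_0(x)|)}$ with equal probabilities. Then $q=v(|g_\omega|)$, and $Y$ is uniformly bounded if $v$ is Lipschitz.

Where $b>0$, the larger of the two variances is $v(|g_0|+b)$. By Lemmas 7 and 5(ii), the conditional affinity is at least

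$$1-4W_b(g_0)\ge1-CW_\varepsilon(g_0).$$

Changing $\omega_k$ affects only the balls $B(\pm x_k,h)$, on which $|g_0|\le h$. By Lemma 6(i), the affinity between the two laws of $(X,Y)$ is at least

$$1-Ch^{d-1}\int_0^hW_\varepsilon=1-C/n.$$

For $n$ observations it is bounded away from zero.

The set $B(x_k,h/2)\cap\{|g_0|<\varepsilon\}$ has volume at least $c\varepsilon h^{d-1}$, and its points belong to $\mathcal L$ exactly when $\omega_k=1$. Under the uniform prior on $\omega$, each of them is thus misclassified with probability at least $c$. Summing over $k$, the Bayes risk is at least $cm\varepsilon h^{d-1}\ge c\varepsilon$. $\square$

We turn to the upper bound, starting with two standard facts.

**Lemma 9.** *(i) Let $U$ be the unit ball of $\mathbb R^d$, or the product of the unit ball of $\mathbb R^{d-1}$ with $[-1,1]$. Let $(Z_i)$ be a Poisson process on $U$ with intensity between $m/M$ and $mM$. With probability at least $1-C/m$, every polynomial $S$ of degree at most $\ell^2$ satisfies*

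$$\sum_iS(Z_i)^2\ge cm\sup_US^2.$$

*(ii) Let $w_i\ge0$ be functions of the design, and put $\|S\|_w^2=\sum_iw_iS(X_i)^2$. Suppose $P$ minimizes $\sum_iw_i(Y_i-P(X_i))^2$ over a set of polynomials of degree at most $\ell$ that contains $T$. Then*

$$\|P-T\|_w\le2\|g-T\|_w+2\zeta,\qquad\text{where}\quad\mathbb E[\zeta^2\mid(X_i)]\le C\max_iw_iq(X_i).$$

*Proof.* (i) In a fixed basis, the Gram matrix has expectation at least $cm$ times the identity, and its entries have variance at most $Cm$. Apply Chebyshev's inequality and the equivalence of norms.

(ii) Let $\zeta$ be the norm of the orthogonal projection of $(\sqrt{w_i}\,(Y_i-g(X_i)))_i$ onto the space $\{(\sqrt{w_i}\,S(X_i))_i:\deg S\le\ell\}$. This space has bounded dimension, which gives the moment bound. Comparing the criterion at $P$ and at $T$ gives $\|P-T\|_w^2\le2\|P-T\|_w(\|g-T\|_w+\zeta)$. $\square$

**The local test.** Iterated reweighting is classical in parametric regression (Carroll and Ruppert, 1988; Baby et al., 2023). Windows that flatten along an estimated direction appear in Hristache et al. (2001). The test below combines these ideas along a curved boundary. Set

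$$H=n^{-1/(2\beta+d+1)},\qquad\kappa=\frac1{\beta(2\beta+d+1)},\qquad k_0=\lceil4/\kappa\rceil,\qquad\gamma=\frac1{80k_0^2}.$$

Let $J$ be the largest integer with $2^Jh_*\le H$; it is nonnegative by (2). For $0\le j\le J$, put

$$h_j=2^{J-j}h_*,\qquad\delta_j=Ah_j^\beta,$$

where the constant $A\ge1$ is chosen in Lemma 10. Step $j$ uses its own independent sample, whose size is Poisson with mean $n_j$. We take $n_0=\gamma n$ and $n_j=\gamma n2^{-(J-j)/2}$ for $j\ge1$, so that $\sum_jn_j\le5\gamma n$.

Fix $x\in\Lambda$. All fits have degree at most $\ell$, and ties are broken by least coefficient norm.

- **Step 0.** Let $P_0$ be the least squares fit on $B_0=B(x,h_0)$. Put $\nu=\nabla P_0(x)$ and $e=\nu/\|\nu\|$, with $e$ a fixed unit vector if $\nu=0$. Define
$$\mathcal Q=\Big\{P:\sup_{B_0}\|\nabla P-\nu\|\le\tfrac1{4M}\Big\},\qquad U_j=\{x+y+se:\ y\perp e,\ \|y\|\le h_j,\ |s|\le h_j\}.$$
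Note that $U_j\subset B_0$ for $j\ge1$.
- **Step $j\ge1$.** Let $P_j$ minimize, over $P\in\mathcal Q$,
$$\sum_{X_i\in U_j}W_{\delta_j}(P_{j-1}(X_i))\,(Y_i-P(X_i))^2 .$$
- **Decision.** Stop at the first $j\ge0$ with $|P_j(x)|>\delta_j$, or at $j=J$. Declare $x\in\mathcal L$ if and only if $P_j(x)\ge0$.

We now fix notation for the analysis. Let $T$ be the Taylor polynomial of $g$ of degree $\ell$ at $x$. Call step 0 *successful* if $\sup_{B_0}|P_0-g|\le\delta_0$.

Suppose that step 0 is successful and the test continues. The equivalence of norms gives $\sup_{B_0}\|\nabla P_0-\nabla T\|\le CAh_0^{\beta-1}$. Hence, for fixed $A$, the gradients of $g$, $T$ and $P_0$ are uniformly within $o(1)$ of $\nu$ on $B_0$. Also $|g(x)|\le2\delta_0$, so A2 applies at $x$. For large $n$ we obtain $T,P_0\in\mathcal Q$ and

$$\frac1{2M}\le\partial_eS\le2M\quad\text{on }B_0,\qquad\text{for all }S\in\mathcal Q\cup\{g\}.\tag{5}$$

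Use the coordinates $(y,s)$ above, centered at $x$. Let $\phi(y)$ be the Taylor polynomial of degree $\ell$ of the implicit function defined near the origin by $T(y,s)=T(0,0)$. Its coefficients are polynomials in those of $T$ and in $1/\partial_eT(x)$, so they are bounded. Moreover $\phi(0)=0$, $\nabla\phi(0)=o(1)$, and $T(y,\phi(y))-T(0,0)$ has no terms of degree at most $\ell$. Consequently, for $\|y\|\le h_1$,

$$|\phi(y)|\le\|y\|/2,\qquad|g(y,\phi(y))-g(x)|\le C\|y\|^\beta.\tag{6}$$

For $j\ge1$, let $\Gamma_j=\{(y,\phi(y)):\|y\|\le h_j\}$, so that $x\in\Gamma_j\subset U_j$. Call step $j$ *successful* if $\sup_{\Gamma_j}|P_j-g|\le\delta_j$.

**Lemma 10.** *For a large enough constant $A$, step 0 fails with probability at most $CH$. If step $j\ge1$ is reached and all earlier steps were successful, its conditional probability of failure is at most $C2^{-(J-j)/2}$.*

*Proof.* The constants $c,C$ in this proof do not depend on $A$.

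For step 0, let $m=n_0h_0^d$. With probability at least $1-C/m$, there are at most $Cm$ points in $B_0$ and Lemma 9(i) applies. Lemma 9(ii) then gives

$$\sup_{B_0}|P_0-g|\le Ch_0^\beta+C\zeta/\sqrt m,\qquad\mathbb E\zeta^2\le C.$$

For large $A$, the probability of failure is at most $C/(mh_0^{2\beta})\le CH$.

For $j\ge1$, condition on the earlier samples. Write $h=h_j$, $\delta=\delta_j$ and

$$N=n_jh^{d-1}\int_0^hW_\delta .$$

*The weights.* The test did not stop at step $j-1$, so $|g(x)|\le2\delta_{j-1}$. By (6) and the success of that step, $|g|+|P_{j-1}|\le C\delta$ on $\Gamma_j$. Write a point $z\in U_j$ as $(y,\phi(y)+u)$. Then (5) gives

$$|g(z)|+\delta\asymp|P_{j-1}(z)|+\delta\asymp|u|+\delta .$$

By Lemma 5(i), B1 and A3, the weights $w_i=W_\delta(P_{j-1}(X_i))$ of the points in $U_j$ satisfy

$$w_i\asymp W_\delta(u_i),\qquad w_iq(X_i)\le C\delta^2.\tag{7}$$

Since $|u_i|\le2h$ and $w_i\le1$, the sum $\sum_iw_i$ has mean and variance at most $CN$. So, with probability at least $1-C/N$,

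$$\|g-T\|_w\le Ch^\beta\sqrt N.\tag{8}$$

*The empirical norm.* For $0<b\le h/2$, the layer $\{\|y\|\le h,\ |u|\le b\}$ lies in $U_j$. The change of variables $(y,u)\mapsto z$ preserves volume. It turns polynomials of degree at most $\ell$ into polynomials of degree at most $\ell^2$. Put $m_b=n_jh^{d-1}b$. After rescaling, Lemma 9(i) shows that the event

$$E_b=\Big\{\sum_{|u_i|\le b}S(X_i)^2\ge c\,m_b\sup_{\Gamma_j}S^2\ \text{ whenever }\deg S\le\ell\Big\}$$

satisfies $\mathbb P(E_b^c)\le C/m_b$.

For $0<\tau<W_\delta(0)$, let $b(\tau)=\max\{u\le h/2:W_\delta(u)\ge\tau\}$. With integrals taken over this range of $\tau$,

$$W_\delta(u)\ge\int\mathbb 1_{|u|\le b(\tau)}\,d\tau,\qquad\int m_{b(\tau)}\,d\tau\ge\frac N2,\qquad\mathbb E\int m_{b(\tau)}\mathbb 1_{E_{b(\tau)}^c}\,d\tau\le C .$$

By Markov's inequality, the last integral is at most $N/4$ with probability at least $1-C/N$. On that event, (7) gives

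$$\|S\|_w^2\ge cN\sup_{\Gamma_j}S^2\qquad\text{whenever }\deg S\le\ell.\tag{9}$$

*Conclusion.* Combine (7)–(9) with Lemma 9(ii). Outside an event of probability $C/N$,

$$\sup_{\Gamma_j}|P_j-g|\le Ch^\beta+C\zeta/\sqrt N,\qquad\text{where }\mathbb E\zeta^2\le C\delta^2 .$$

Choose $A$ so that the first term is at most $\delta/2$. The probability of failure is then at most $C/N$. Finally, Lemma 5(ii)–(iii) and $d\ge2$ give

$$N\ge c\,\frac{n_j}n\,I_n(h_j)\ge c\,2^{(J-j)(d-3/2)}\ge c\,2^{(J-j)/2}.\qquad\square$$

**Proposition 11.** *The test misclassifies $x\in\Lambda$ with probability at most $C(\varepsilon_n(v)/|g(x)|)^\kappa$. It uses only observations in $B(x,H)$.*

*Proof.* The second claim holds by construction. Write $\varepsilon=\varepsilon_n(v)$. The bound is trivial if $|g(x)|\le2\delta_J=2A\varepsilon$. Otherwise, let $j$ be the first index with $|g(x)|>2\delta_j$.

If no executed step up to $j$ fails, the test stops at some $i\le j$ with

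$$|P_i(x)|>\delta_i\ge|P_i(x)-g(x)|,$$

and its decision is correct. By Lemma 10, the error probability is at most $CH+C2^{-(J-j)/2}\mathbb 1_{j\ge1}$.

For $j\ge1$ we have $|g(x)|\le2\delta_{j-1}$, so $2^{-(J-j)/2}\le C(\varepsilon/|g(x)|)^{1/(2\beta)}$. To conclude, note that $\kappa\le1/(2\beta)$, that $H\le\varepsilon^\kappa$ by (2), and that $|g|\le M$. $\square$

**Proposition 12.** *There are a constant $C_1$ and an estimator $\hat{\mathcal L}(t,v)\subset\Lambda$, using only the first $\lfloor n/2\rfloor$ observations, such that*

$$\sup_{\mathcal P(t,v)}\mathbb P\big(d_\lambda(\hat{\mathcal L}(t,v),\mathcal L(t))>C_1\varepsilon_n(v)\big)\le n^{-2\beta}.$$

*Proof.* Write $\varepsilon=\varepsilon_n(v)$. Run the test on $2k_0-1$ independent families of samples, using the same families for all $x$. Let $G$ be the set of points of $\Lambda$ accepted by a majority. By Proposition 11, its error probability at $x$ satisfies

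$$\pi(x)\le C\min\{1,(\varepsilon/|g(x)|)^4\}.$$

Lemma 6(i) gives $\mathbb E\,d_\lambda(G,\mathcal L)\le C\varepsilon$.

As in Mason and Polonik (2009), Poisson sampling makes decisions at distant points independent. Here this holds beyond distance $2H$. Applying Lemma 6(i) twice,

$$\mathrm{Var}\,d_\lambda(G,\mathcal L)\le\iint_{\|x-x'\|\le2H}\sqrt{\pi(x)\pi(x')}\,dx\,dx'\le C\varepsilon^2H^{d-1}.$$

Thus $\mathbb P(d_\lambda(G,\mathcal L)>C_0\varepsilon)\le CH$ for some constant $C_0$.

We amplify this by the device of Nemirovsky and Yudin (1983). Take $2k_0-1$ independent copies of $G$. Select one that is within $2C_0\varepsilon$ of at least $k_0$ copies, itself included, or the first copy if there is none. If at least $k_0$ copies are within $C_0\varepsilon$ of $\mathcal L$, the selected set is within $3C_0\varepsilon$ of $\mathcal L$. This fails with probability at most $CH^{k_0}\le Cn^{-4\beta}$.

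The total number of observations required is Poisson with mean at most $20k_0^2\gamma n=n/4$. It exceeds $\lfloor n/2\rfloor$ with probability at most $e^{-cn}$, and in that case we return the empty set. $\square$

### 4.2 Proof of Corollary 2

Let $\varepsilon=h^\beta$, with $h$ small. On $[0,h]$ we have $W_\varepsilon(u)\asymp\varepsilon^2(u+\varepsilon)^{-a}$ if $a\le2$, and $W_\varepsilon(u)\asymp\min(1,\varepsilon^2u^{-a})$ if $a\ge2$. In the five cases of the statement, $\int_0^hW_\varepsilon$ is therefore of order

$$\varepsilon^2h^{1-a},\qquad\varepsilon^2\log(1/h),\qquad\varepsilon^{3-a},\qquad\varepsilon^{2/a},\qquad h.$$

Solving $I_n(h)=1$ gives the rates.

*Bounded responses.* For $a=0$ and $a\ge1$, the profile is Lipschitz and Theorem 1 applies. For $0<a<1$, modify Proposition 8 by giving both conditional laws the variance $\min_\pm|g_0\pm b|^a$. Then A3 holds, and $Y$ is bounded by Lemma 7. The conditional affinity is at least $1-\varepsilon^2\sum_\pm|g_0\pm b|^{-a}$.

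The two functions $g_\omega$ being compared are at most $2h$ in absolute value on $B(\pm x_k,h)$. Applying Lemma 6(i) to each, the affinity for one observation is at least $1-C\varepsilon^2h^{d-a}\ge1-C/n$. The rest of the proof is unchanged.

*Adaptation.* We use the rule of Lepski (1990). Given sets $G_0,\dots,G_K$ and radii $R_0\ge\dots\ge R_K$, let $\hat k$ be the largest $k$ such that $d_\lambda(G_k,G_i)\le2R_i$ for all $i\le k$. By the triangle inequality,

$$d_\lambda(G_i,\mathcal L)\le R_i\ \text{ for all }i\le k\quad\Longrightarrow\quad\hat k\ge k\ \text{ and }\ d_\lambda(G_{\hat k},\mathcal L)\le3R_k.\tag{10}$$

Take $a_k=k/\log n$ for $0\le k\le2\beta\log n$. The profiles $v_{a_k}$ decrease with $k$ and satisfy B1 and B2 with $D=4^\beta$. Put $G_k=\hat{\mathcal L}(t,v_{a_k})$ and $R_k=C_1\varepsilon_n(v_{a_k})$.

Let the law belong to $\mathcal P(t,v_a)$ with $a\le2\beta$, and let $k=\lfloor a\log n\rfloor$. The classes are nested, so the premise of (10) fails with probability at most $Cn^{-2\beta}\log n$. For $u\ge n^{-\beta/d}$ we have $v_{a_k}(u)\le e^{\beta/d}v_a(u)$. Hence (2) and Lemma 5(iii) give $R_k\le C\varepsilon_n(v_a)$, which proves the risk bound.

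For $a>2\beta$, use $\mathcal P(t,v_a)\subset\mathcal P(t,v_{2\beta})$ and $\varepsilon_n(v_{2\beta})\le Cn^{-\beta/d}\le C\varepsilon_n(v_a)$. $\square$

### 4.3 Proof of Theorem 3

Let $h=\eta\bar h$ and $\varepsilon=h^\beta$, where the small constant $\eta$ is chosen below. Place $m\asymp h^{-d}$ disjoint balls $B(x_k,h)$ in $B(0,\rho)$. Draw $g$ from (3), with $Z$ uniform on $B(0,3\rho)$ and independent uniform signs $\omega_k$. Take a uniform design and

$$Y_i=g(X_i)+\sqrt{v(|g(X_i)|)}\,\chi_i,$$

where the $\chi_i$ are further independent uniform signs. The balls $B(x_k,h/2)$ have total volume at least $c$. It is therefore enough to show that each $x\in B(x_k,h/2)$ is misclassified with probability at least $c\varepsilon$.

The event $E=\{-\varepsilon/2\le g_0(x-Z)\le-\varepsilon/4\}$ has probability at least $c\varepsilon$. Given $E$, the direction of $x-Z$ is uniform, and $x\in\mathcal L$ exactly when $\omega_k=1$. We show that the error probability given $E$ is at least $c$.

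*The design.* The sums below run over the indices with $X_i\in B(x_k,h)$. Put $V_i=v(\|X_i-x\|+\varepsilon)$. By the monotonicity of $W_\varepsilon$ and Lemma 5(iii),

$$\mathbb E\sum\frac{\varepsilon^2}{\varepsilon^2+V_i}\le Cn\int_0^{2h}W_\varepsilon(u)u^{d-1}du\le C\bar I_n(h)\le C\eta^{\theta d}.$$

For small $\eta$, with probability at least $1/2$, all the $V_i$ are thus at least $\varepsilon^2$ and

$$\sum\varepsilon^2/V_i\le C\eta^{\theta d}.\tag{11}$$

Fix such a design. This fixes the weights $w_i=w_i(x)$. Put $\Sigma^2=\sum w_i^2V_i$.

*The orientation.* Let $V_i'=v(|g_0(X_i-Z)|)$. On $E$ we have $V_i'\le V_i$ and

$$g_0(X_i-Z)=g_0(x-Z)-2\langle X_i-x,\,x-Z\rangle-\|X_i-x\|^2 .$$

For each $i$, the inner product is at least $\rho\|X_i-x\|/2$ with conditional probability at least $c$. In that case $|g_0(X_i-Z)|\ge(\varepsilon+\|X_i-x\|)/8$, so $V_i'\ge D^{-3}V_i$.

The variable $\sum w_i^2V_i'$ is therefore at most $\Sigma^2$ and has conditional mean at least $c\Sigma^2$. It follows that, with conditional probability at least $c$,

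$$\sum w_i^2V_i'\ge c\Sigma^2.\tag{12}$$

These constants do not depend on $\eta$. Fix such a $Z$, and fix the signs $\omega_{k'}$ for $k'\ne k$.

*The decision.* Under $\omega_k=\pm1$, the linear statistic at $x$ equals a constant $m_\pm$ plus a weighted sum of the $\chi_i$ with variance $s_\pm^2$. At each $X_i$, one of the two possible values of $|g|$ is at least $|g_0(X_i-Z)|$. So (12) gives $s_+^2+s_-^2\ge c\Sigma^2$. By (11) and the Cauchy–Schwarz inequality,

$$|m_+-m_-|\le2\varepsilon\sum|w_i|\le C\eta^{\theta d/2}\Sigma\le\tfrac12\max(s_+,s_-),$$

once $\eta$ is small enough.

If $m_+<0$ or $m_-\ge0$, symmetry gives an error probability of at least $1/2$ under one of the two signs. Otherwise $s=\max(s_+,s_-)>0$ and $|m_\pm|\le s/2$. A weighted sum of independent signs with variance $s^2$ has fourth moment at most $3s^4$. By the Paley–Zygmund inequality, it exceeds $s/2$ with probability at least $3/32$, and likewise falls below $-s/2$. The sign with the larger variance thus has error probability at least $3/32$. This proves the lower bound.

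*The power profiles.* For $1\le a<2\beta$ we have $W_\varepsilon(u)\asymp\varepsilon^2(u+b)^{-a}$ on $[0,h]$, where $b=\varepsilon^{\min(1,2/a)}$. The ratio $b/h$ is a positive power of $h$. So $\bar I_n(h)/n$ has order $\varepsilon^2h^{d-a}$ if $a<d$, order $\varepsilon^2\log(1/h)$ if $a=d$, and order $\varepsilon^{2d/a}$ if $a>d$. This gives the stated rates and the logarithmic gap at $a=1$.

For $a>1$, write both rates as $n^{-\beta/\alpha}$, ignoring logarithms. The value of $\alpha$ for $\bar\varepsilon_n$ exceeds the value for $\varepsilon_n$ by

$$(a-1)(\beta-1),\qquad(a-1)(2\beta/a-1),\qquad(d-1)(2\beta/a-1)$$

in the ranges $a\le2$, $2\le a\le d$ and $a\ge d$ respectively. Each is positive for $1<a<2\beta$. $\square$

### 4.4 Proof of Theorem 4

The two bounds are Propositions 13 and 14.

**Proposition 13.** *The minimax risk over $\mathcal P_p(v)$ is at least $c(\varepsilon_n(v)+n^{-1/2})$.*

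*Proof.* Fix smooth, positive, even densities $f_0,f_1$ on $\mathcal X$ that give $B(0,\rho)$ mass less than $p$ and more than $p$ respectively. Put $f_\alpha=(1-\alpha)f_0+\alpha f_1$.

In (4), changing $\omega_k$ amounts to the reflection $x\mapsto-x$ on $B(x_k,h)\cup B(-x_k,h)$. So the $f_\alpha$-mass of $\{g_\omega\ge0\}$ does not depend on $\omega$. This mass is affine in $\alpha$ and converges to that of $B(0,\rho)$. For large $n$ it equals $p$ for some $\alpha\in(0,1)$. With this design, the laws of Proposition 8 lie in $\mathcal P_p(v)$, which gives the bound $c\varepsilon_n(v)$.

Next take $Y=g_0(X)$. Let $\alpha_0$ be the value for which $B(0,\rho)$ has mass $p$, and compare the designs $f_{\alpha_0}$ and $f_{\alpha_0+n^{-1/2}}$. Their levels are $0$ and $o(1)$, so both laws lie in $\mathcal P_p(v)$. Their affinity is at least $1-C/n$. Under the second design, $B(0,\rho)$ has mass at least $p+cn^{-1/2}$, so the two target sets are at distance at least $cn^{-1/2}$. Le Cam's inequality gives the bound $cn^{-1/2}$. $\square$

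**Proposition 14.** *Some estimator has risk at most $C(\varepsilon_n(v)+n^{-1/2})$ over $\mathcal P_p(v)$.*

*Proof.* We locate the level by bisection. Put $F(s)=\mathbb P(r(X)\ge s)$. By Lemma 6(ii), there is $c_1>0$ such that

$$|F(s)-p|\ge4c_1|s-t|\qquad\text{for }|s-t|\le1.\tag{13}$$

*Nearby levels.* Let $|s-t|\le\Delta\le1/(2M)$ and $v^\Delta(u)=v(u+\Delta)$. The law then belongs to $\mathcal P(s,v^\Delta)$, with $2M$ in place of $M$.

The profile $v^\Delta$ satisfies B1 and B2 with $4D$ in place of $D$. Condition B1 is immediate. For B2 with a factor $b\ge1$, bound $v(bu+\Delta)$ by $v(2\Delta)$ if $bu\le\Delta$, and by $v(2bu)$ otherwise.

Let $C_1$ be the constant of Proposition 12 for $(2M,4D)$, and let $\eta=\min\{1,c_1/(2MC_1)\}$. At $h=(\eta\Delta)^{1/\beta}$, Lemma 5(i) shows that replacing $v$ by $v^\Delta$ decreases $I_n(h)$ by at most a constant factor. By Lemma 5(iii), there is therefore $C_2$ such that

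$$\varepsilon_n(v^\Delta)\le\eta\Delta\qquad\text{whenever }\Delta\ge C_2\varepsilon_n(v).$$

Put $\Delta_k=2^{-k}/(2M)$, and let $K$ be the last index with $\Delta_K\ge C_2\varepsilon_n(v)+n^{-1/2}$. Write $G_{k,s}=\hat{\mathcal L}(s,v^{\Delta_k})$. Let $\mu_n$ be the empirical measure of the second half of the design.

There are at most three points $s\in\Delta_k\mathbb Z$ with $|s-t|\le\Delta_k$. Let $\Omega_k$ be the event that all of them satisfy

$$d_\lambda(G_{k,s},\mathcal L(s))\le C_1\eta\Delta_k,\qquad|\mu_n(G_{k,s})-F(s)|\le c_1\Delta_k .$$

By Proposition 12 and Hoeffding's inequality,

$$\mathbb P(\Omega_k^c)\le3n^{-2\beta}+6e^{-cn\Delta_k^2}\qquad(0\le k\le K).$$

*Initial level.* Partition $\mathcal X$ into a fixed number of cubes on which $r$ varies by at most $\Delta_0/8$. Let $\tilde r$ be the average response in each cube. By Chebyshev's inequality, $\sup|\tilde r-r|\le\Delta_0/4$ with probability at least $1-C/n$. By (13) and Hoeffding's inequality, the $\lceil np\rceil$-th largest of the $r(X_i)$ is within $\Delta_0/4$ of $t$ with probability at least $1-C/n$.

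Let $s_0$ be the $\lceil np\rceil$-th largest of the $\tilde r(X_i)$, rounded to the nearest point of $\Delta_0\mathbb Z$. Then $|s_0-t|\le\Delta_0$ with probability at least $1-C/n$.

*Bisection.* For $k<K$, set

$$s_{k+1}=\begin{cases}s_k+\Delta_{k+1}&\text{if }\mu_n(G_{k,s_k})>p+c_1\Delta_k,\\ s_k-\Delta_{k+1}&\text{if }\mu_n(G_{k,s_k})<p-c_1\Delta_k,\\ s_k&\text{otherwise.}\end{cases}$$

Then $s_k\in\Delta_k\mathbb Z$ for all $k$. Suppose that $|s_k-t|\le\Delta_k$ and that $\Omega_k$ holds. In the first two cases, the move is in the direction of $t$. In the third, $|F(s_k)-p|\le2c_1\Delta_k$ and (13) applies. In all cases $|s_{k+1}-t|\le\Delta_{k+1}$.

Hence, if $|s_0-t|\le\Delta_0$ and $\Omega_0,\dots,\Omega_k$ hold, Lemma 6(i) gives $d_\lambda(G_{i,s_i},\mathcal L(t))\le C_3\Delta_i$ for all $i\le k$. Apply the rule (10) to the sets $G_{k,s_k}$ with radii $C_3\Delta_k$. Splitting according to the first event $\Omega_k$ that fails, the risk is at most

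$$\frac Cn+3C_3\Delta_K+C\sum_{k=0}^K\Delta_k\big(n^{-2\beta}+e^{-cn\Delta_k^2}\big)\le C\big(\varepsilon_n(v)+n^{-1/2}\big).\qquad\square$$
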